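# Unbiased Compression Is Optimal for Sparse Aggregation with Many Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server wants the average of $n$ arbitrary $k$-sparse vectors in $\{0,\dots,q\}^d$, each held by a different client. Earlier characterizations of the communication cost assume $d\gg nk$, where the errors of different clients need not cancel. We determine the cost up to a factor $1+o(1)$ in the opposite regime, where $k\to\infty$ and $nk/d\to\infty$. The characterization covers every fixed alphabet, every density $k/d$ and every vanishing relative distortion.

The answer is a worst-case rate-distortion function whose test channels must be unbiased. A one-shot scheme with an averaging decoder attains it. It cannot be improved by biased encoders, joint decoding, structured codes, interaction, or any fixed error probability below one. We evaluate it in closed form for binary vectors, and for every alphabet at low density or low rate.

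## I. Introduction

In federated learning and analytics, a server averages sparse vectors held by many clients, and the uplink limits its accuracy. Since only the average is wanted, the compression errors of different clients may cancel. The basic question is how many bits this cancellation saves.

Fan, Ye and Yeung [1] posed the problem for $k$-sparse vectors without a prior, under $\ell_1$ distortion $D$, and asked for a complete characterization for general alphabets. For binary vectors and $d\to\infty$, they showed that about $n(k-D)\log d$ bits are necessary and sufficient. Ye and Fan [2] extended this to randomized variable-length schemes. Both characterizations concern $d\gg nk$, where the supports can be disjoint and nothing cancels.

Cancellation becomes substantial when the *load* $nk/d$ is large. Related mean and distribution estimation problems are understood in this regime up to constant or logarithmic factors [3], [5], [6]. Such bounds do not identify the optimal way to compress.

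In this paper, we show that optimal aggregation at large load reduces to unbiased compression of a single symbol. Suppose that $k/d\to p>0$ and the squared $\ell_2$ error must be at most $\sigma^2d/n$. Then the optimal number of bits per client and coordinate tends to
$$\sup_{P_X:\ \Pr(X\ne0)\le p}\ \inf\big\{I(X;Y):\ \mathbb E[Y\mid X]=X,\ \mathbb E(Y-X)^2\le\sigma^2\big\}.\tag{1}$$
For the $\ell_1$ distortion of [1], the same test channels are time-shared across coordinates. No scheme is assumed to be unbiased. The converse constructs an unbiased channel from the transcript of an arbitrary protocol.

Section II gives the model and Section III the background. Section IV states the results. Sections V and VI prove achievability and the converse, and Section VII concludes.

Logarithms are in base $2$, $h$ is the binary entropy function, and $G$ is a standard normal variable. We write $[0:q]=\{0,\dots,q\}$. A term $o_P(a)$, divided by $a$, tends to zero in probability.

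## II. Problem Formulation

Client $i$ holds a vector $x_i$ in
$$\mathcal X_{d,k,q}=\{x\in[0:q]^d:\|x\|_0\le k\},$$
and the server estimates $U=\frac1n\sum_ix_i$. All parties share a random string independent of the inputs.

In a scheme of cost $C$, the string fixes budgets $b_1,\dots,b_n$ with sum at most $C$. The clients write bits on a public board, client $i$ writing at most $b_i$ bits. The board and the string determine who writes next, when to stop, and the output $\hat U$. Feedback from the server is therefore free. A scheme is *one-shot* if each client's bits depend only on its own vector and the string.

Fix $q\ge1$, $\delta\in(0,1)$ and $s\in[1,2]$. A scheme is $(D,\delta)$-accurate if, for every input,
$$\Pr(\|\hat U-U\|_s\le D)\ge1-\delta.$$
Let $C(D,\delta)$ be the least cost of such a scheme. Put $\rho=k/d$ and $\mu_s=\mathbb E|G|^s$, and define the normalized distortion $\sigma$ by
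$$D=(\mu_sd)^{1/s}\,\sigma/\sqrt n.$$

*Remark 1.* In [1], $s=1$, all clients apply the same map, and a scheme must work for every $n$. We let the scheme depend on $n$ and let clients use different parts of the string, as in the heterogeneous model of [2].

## III. Preliminary and Background

**Unbiased Compression:** Random sampling and stochastic rounding are standard tools for aggregation [3]–[5]. The exact optimality results of [7], [8] for private mean estimation take unbiasedness as a hypothesis. A relative of (1) for one Gaussian source, with errors uncorrelated with the source, appears in [9]. Our encoder uses the channel simulation method of [10].

**Multiterminal Source Coding:** With a known prior, aggregation is a lossy function computation problem related to the CEO problem [11], [12]. Structured codes can beat separate quantization in such problems [13]. Our converse borrows three devices: revealing the hidden parameters of the other coordinates [14], the rectangle property of transcripts [15], and the local Gaussian priors of Hájek–Le Cam theory [16]. Posteriors of individual clients are also used in [2], [3]. The inequality between Fisher and mutual information in [17] is the closest precedent for the constant in Theorem 3.

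**Two Standard Facts:** Let $(A_j,B_j)$ be i.i.d. pairs. If every function of $A_1$ has correlation at most $\varrho$ with every function of $B_1$, the same holds for functions of the two whole sequences [18]. Also, $\min\max=\max\min$ for a continuous convex-concave function on a product of compact convex sets [19].

## IV. Main Results

An *unbiased channel* $W$ maps $[0:q]$ to a finite set of reals and satisfies $\mathbb E[Y\mid X=x]=x$ for all $x$. For $X\sim P$, let $I(P,W)=I(X;Y)$ and $v(P,W)=\mathbb E(Y-X)^2$. Define
$$V(P,r)=\inf\{v(P,W):W\text{ unbiased},\ I(P,W)\le r\}.$$
This function is convex and nonincreasing in $r$, and vanishes for $r\ge H(P)$. It is finite for $r>0$. Indeed, the *sampling channel*, which outputs $x/t$ with probability $t$ and $0$ otherwise, has information at most $t\log(q+1)$.

A *population* $\Lambda$ is a finite list of laws $P_c$ with positive weights $\lambda_c$ summing to one. It describes classes of clients whose vectors have different empirical distributions. Let
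$$\mathcal R(\Lambda,\sigma)=\inf\Big\{\max_c\mathbb Er_c:\ \mathbb E\Big(\sum_c\lambda_cV(P_c,r_c)\Big)^{s/2}\le\sigma^s\Big\},\tag{2}$$
where $(r_c)$ ranges over nonnegative random vectors with finitely many values. Let $\mathcal R_p(\sigma)$ be the supremum of (2) over populations with every $P_c(0)\ge1-p$. Both functions are bounded, nonincreasing and convex in $\sigma^s$, hence continuous for $\sigma>0$.

**Theorem 1.** *If $n,d\to\infty$, $k/d\to p\in(0,1]$ and $\sigma>0$ is fixed, then*
$$\frac{C(D,\delta)}{nd}\to\mathcal R_p(\sigma).$$

No relation between $n$ and $d$ is required.

For $0<p\le1/2$, define $B_p(0)=h(p)$ and
$$B_p(\sigma)=h(p)-h(a),\qquad\text{where }a<p\text{ and }\ \frac1{a(1-a)}=\frac1{p(1-p)}+\frac1{\sigma^2}.$$
Also let
$$\kappa(p)=\frac{p^2(1-p)^2}{1-2p}\log\frac{1-p}p,\qquad\kappa(1/2)=\frac{\log e}8.$$
For $p>1/2$, set $B_p=B_{1/2}$ and $\kappa(p)=\kappa(1/2)$. For a function $f$ of $z\ge0$, let $\breve f$ be its lower convex envelope in the variable $z^s$.

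**Proposition 1.**

1. *If $s=2$, then $\mathcal R_p(\sigma)$ equals (1).*
2. *If $q=1$, then $\mathcal R_p=\breve B_p$.*
3. *For every $q$, $\sigma^2\mathcal R_p(\sigma)\to q^2\kappa(p)$ as $\sigma\to\infty$.*

At low density or low rate, the alphabet enters only as a scale factor. Let $\Psi=\breve f$ for $f(z)=1/(1+z^2)$.

**Theorem 2.** *If $k\to\infty$, $\rho\to0$, $n\rho\to\infty$ and $\sigma=zq\sqrt\rho$ with $z>0$ fixed, then*
$$\frac{C(D,\delta)}{nk\log(d/k)}\to\Psi(z).$$

For $s=1$, this means $D=zq\sqrt{2dk/(\pi n)}$, and
$$\Psi(z)=\begin{cases}1-z/2,&z\le1,\\ 1/(1+z^2),&z\ge1.\end{cases}$$

**Theorem 3.** *If $k\to\infty$ and $\rho\ll\sigma^2\ll n\rho^2$, then*
$$C(D,\delta)\sim ndq^2\kappa(\rho)/\sigma^2.$$

For $s=1$, the condition reads $\sqrt{dk/n}\ll D\ll k$. The cost then no longer depends on $n$, and for $\rho<1/2$ it is
$$C(D,\delta)\sim\frac2\pi\,d\Big(\frac{kq}D\Big)^2\frac{(1-\rho)^2}{1-2\rho}\log\frac{1-\rho}\rho.$$

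One-shot schemes attain all three limits.

*Remark 2.* By monotonicity and continuity, $\sigma$ in Theorem 1 and $z$ in Theorem 2 may converge instead of being fixed. Moreover, $\Psi(0+)=1$, and Fano's inequality gives $\mathcal R_p(0+)=\max_{P(0)\ge1-p}H(P)$. Hence the cost is asymptotic to the lossless cost $n\log|\mathcal X_{d,k,q}|$ when $\sigma=o(\sqrt\rho)$. Passing to subsequences, we obtain the $\ell_1$ cost whenever $k\to\infty$, $nk/d\to\infty$ and $D=o(k)$.

*Example 1.* Take arbitrary binary vectors and half a bit per coordinate. The optimal squared $\ell_2$ error is about $0.161\,d/n$. Reporting a random half of the coordinates gives $0.25\,d/n$. As the rate tends to zero, this method uses $2\ln2\approx1.39$ times the optimal number of bits.

## V. Achievable Communication Cost

### A. Unbiased Test Channels

**Lemma 1.** *Let $X\sim\mathrm{Ber}(\theta)$ with $0<\theta\le1/2$. The least information of an unbiased channel with $v\le\sigma^2$ is $B_\theta(\sigma)$. It is nondecreasing in $\theta$, and $\sigma^2B_\theta(\sigma)\to\kappa(\theta)$ as $\sigma\to\infty$.*

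*Proof.* Parametrize $u\le1/2$ by $u=1/(1+e^{2y})$ with $y\ge0$. Then
$$\frac{dh(u)}{d[u(1-u)]}=\frac{2y\log e}{\tanh y},\qquad
-\frac{dh(u)}{d[1/(u(1-u))]}=\kappa(u)=\frac{y\log e}{8\sinh y\cosh^3y}.\tag{3}$$
So $h(u)$ is an increasing concave function of $u(1-u)$, and $\kappa$ is increasing on $(0,1/2]$.

Now let $u=\Pr(X=1\mid Y)$, $\nu=\theta(1-\theta)$ and $m=\mathbb Eu(1-u)$, so that $\operatorname{Var}u=\nu-m$. Unbiasedness gives $\operatorname{Cov}(Y,u)=\nu$ and $\operatorname{Var}Y\le\nu+\sigma^2$. By Cauchy–Schwarz,
$$\nu^2\le(\nu+\sigma^2)(\nu-m).$$
This says that $m\le a(1-a)$, with $a$ as in the definition of $B_\theta$. Jensen's inequality gives $H(X\mid Y)\le h(a)$.

For equality, let $u\in\{a,1-a\}$ have mean $\theta$, draw $X\sim\mathrm{Ber}(u)$, and put $Y=\theta+\nu(u-\theta)/\operatorname{Var}u$.

Finally, by (3), $B_\theta(\sigma)$ is the integral of $\kappa(u)$ as $1/(u(1-u))$ runs over $[1/\nu,\ 1/\nu+1/\sigma^2]$. The last two claims follow. ∎

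*Proof of Proposition 1.* For part 1, populations with one class give the lower bound, because $V(P,\cdot)$ is convex. For the upper bound, give each class a constant rate at which its variance is at most $\sigma^2$.

For part 2, Lemma 1 and the symmetry $x\mapsto1-x$ show that $\mathrm{Ber}(\min\{p,1/2\})$ maximizes $V(P,r)$ for every $r$. This law alone gives the lower bound. Using the same random rate for all classes gives the upper bound.

For part 3, we have
$$\breve B_p(\sigma/q)\le\mathcal R_p(\sigma)\le B_p\big(\sqrt{\sigma^2/q^2-1/4}\big)\qquad(\sigma>q/2).$$
The first bound uses a law on $\{0,q\}$. The second rounds the input to $\{0,q\}$ without bias, adding variance at most $q^2/4$, and applies Lemma 1.

It remains to handle the envelope. Suppose $f$ is nonincreasing and $z^2f(z)\to A>0$. For large $z_0$, $f$ dominates $(1-\epsilon)A(z^s+z_0^s)^{-2/s}$ everywhere, and the latter is convex in $z^s$. Hence $z^2\breve f(z)\to A$. ∎

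The same argument gives $z^2\Psi(z)\to1$.

### B. Averaging under a Length Constraint

Since $n$ may be arbitrarily large compared with $d$, even a rare encoding failure must be handled without bias.

**Lemma 2.** *Let $k\to\infty$ and $n\rho\to\infty$, and let $t_1,\dots,t_d$ be shared i.i.d. variables. Suppose that client $i$ produces $Y_i$, and that the following hold uniformly over inputs and clients.*

- *Given the $t_j$, all entries $Y_i(j)\sim W_{i,t_j}(\cdot\mid x_i(j))$ are independent. The channels are unbiased and belong to a fixed finite collection.*
- *Always $\|Y_i\|_0=O(k)$.*
- *Except with probability $o(1)$, the client can describe $Y_i$ in $b$ bits, where $b=\Omega(k\log(2d/k))$.*

*Then a one-shot scheme with $b+1$ bits per client satisfies*
$$\|\hat U-U\|_s\le(\mu_sd)^{1/s}\,\frac{\bar\sigma+o_P(\sqrt\rho)}{\sqrt n},\qquad
\bar\sigma^s=\mathbb E\Big(\frac1n\sum_iv(\hat P_i,W_{i,t_1})\Big)^{s/2},$$
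*where $\hat P_i$ is the empirical distribution of $x_i$.*

*Proof.* First suppose that the server averages all the $Y_i$. Let
$$e_j=(n\rho)^{-1/2}\sum_i\big(Y_i(j)-x_i(j)\big),\qquad\nu_j=\operatorname{Var}(e_j\mid t_j).$$
Then $\nu_j=O(1/\rho)$ and $\sum_j\mathbb E\nu_j=O(d)$. The summands of $e_j$ are uniformly $o(1)$, so the central limit theorem and a fourth moment bound give
$$\mathbb E[|e_j|^s\mid t_j]\le\mu_s\nu_j^{s/2}+o(1+\nu_j).$$
Applying Jensen's inequality over $j$ for each value of $t$, we get
$$\frac1d\sum_j\mathbb E|e_j|^s\le\mu_s(\bar\sigma/\sqrt\rho)^s+o(1).$$
The $e_j$ are independent, and
$$\operatorname{Var}\sum_j|e_j|^s\le\sum_jO(1+\mathbb E\nu_j^2)=O(d/\rho)=o(d^2).$$
This proves the bound for the ideal average.

A client that cannot describe $Y_i$ raises a flag. It then sends $\|Y_i\|_0$ and a uniform sample of $\min\{\lceil\gamma k\rceil,\|Y_i\|_0\}$ nonzero entries. For a small constant $\gamma$, this fits in $b$ bits. The server rescales the sample to an unbiased estimate of $Y_i$.

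Given the $Y_i$ and the flags, the extra errors are independent and centered, each with squared norm $O(k)$. Their sum therefore has expected squared norm $o(nk)$. Since $\|\cdot\|_s\le d^{1/s-1/2}\|\cdot\|_2$, it is absorbed in the error term. ∎

### C. The Compression Schemes

*Proof of achievability in Theorem 1.* Fix $\epsilon>0$ and a rate grid $\{\epsilon,2\epsilon,\dots,N\epsilon\}$ with $N\epsilon\ge\log(q+1)$. For each $P$ with $P(0)\ge1-p$ and each grid rate $r$, choose a nearly optimal channel $W^{P,r}$. By continuity, $P$ has a neighborhood on which, for all grid rates,
$$I(P',W^{P,r})\le r+\epsilon,\qquad v(P',W^{P,r})\le V(P,r)+\epsilon.\tag{4}$$
Take a finite subcover, with centers $P_1,\dots,P_m$. For large $d$, it covers every possible $\hat P_i$. Assign each client to a class $c$ whose neighborhood contains $\hat P_i$.

Consider the laws of grid vectors $(r_1,\dots,r_m)$ with $\mathbb Er_c\le\mathcal R_p(\sigma)+2\epsilon$ for all $c$. For every weight vector $\lambda$, one of these laws satisfies
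$$\mathbb E\Big(\sum_c\lambda_cV(P_c,r_c)\Big)^{s/2}\le\sigma^s.\tag{5}$$
To see this, round the rates in (2) up, cap them at $N\epsilon$, and give rate $\epsilon$ to classes of weight zero. The left side of (5) is linear in the law and concave in $\lambda$. By the minimax theorem, a single law satisfies (5) for all $\lambda$.

Draw the shared variables $t_j$ from this law. When $t_j=(r_1,\dots,r_m)$, a client of class $c$ uses $W^{P_c,r_c}$ in coordinate $j$. By (4) and (5), $\bar\sigma^s\le\sigma^s+\epsilon^{s/2}$.

It remains to describe the channel output. Client $i$ first sends $\hat P_i$, using $O(\log d)$ bits. Let $\mathbf W$ be the desired law of $Y_i$ given $x_i$ and the $t_j$. Let $\mathbf Q$ be the product of the output laws of the same channels under input $\hat P_i$. The string supplies this client with its own infinite list of independent words from $\mathbf Q$.

The client draws $Y'\sim\mathbf W$. Let $S$ be the set of words having the same joint type with $(x_i,t_1,\dots,t_d)$ as $Y'$. The client takes $Y_i$ to be the first listed word in $S$ and sends its index $K$. Both $\mathbf W$ and $\mathbf Q$ are constant on $S$, so $Y_i\sim\mathbf W$. Counting joint types,
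$$\mathbb E\Big[K\,\frac{\mathbf Q(Y')}{\mathbf W(Y')}\Big]=\mathbb E\frac1{\mathbf W(S)}\le(d+1)^{O(1)}.$$
The variable $\log(\mathbf W(Y')/\mathbf Q(Y'))$ is a sum of $d$ independent terms. Its mean is at most $d(\mathcal R_p(\sigma)+3\epsilon)$ by (4). Its variance is $O(d)$, since information densities on fixed finite alphabets have uniformly bounded second moments.

Thus $d(\mathcal R_p(\sigma)+4\epsilon)$ bits suffice with probability $1-o(1)$, and Lemma 2 applies. Run the construction at a slightly smaller $\sigma$, and use the continuity of $\mathcal R_p$. ∎

*Proof of achievability in Theorem 2.* Choose a finitely valued $Z\ge0$ with
$$\mathbb EZ^s<z^s,\qquad\mathbb E(1+Z^2)^{-1}\le\Psi(z)+\epsilon.$$
Let the $t_j$ be copies of $(1+Z^2)^{-1}$. In coordinate $j$, all clients use the sampling channel with parameter $t_j$. Its variance at input $x$ is $x^2Z^2$, so $\bar\sigma^s\le(q\sqrt\rho)^s\,\mathbb EZ^s$.

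With probability $1-o(1)$, $Y_i$ has at most $(\Psi(z)+2\epsilon)k$ nonzero entries. These can be described in $(\Psi(z)+3\epsilon)k\log(d/k)$ bits. Apply Lemma 2. ∎

## VI. Converse Using Posterior Test Channels

Put $L=\rho\log(2/\rho)$ and $R=C(D,\delta)/(nd)$. Lossless coding shows that $R=O(L)$.

**Theorem 4.** *Let $k\to\infty$, $n\rho\to\infty$ and $\sigma=O(\sqrt\rho)$. Let $\Lambda$ be a population with fixed weights and supports. Suppose that, for a constant $\gamma>0$, each of its laws satisfies*
$$1-P_c(0)\le(1-\gamma)\rho,\qquad P_c(x)\ge\gamma\rho\ \text{ on its support}.$$
*Then for every $\epsilon>0$, eventually*
$$R\ge\mathcal R(\Lambda,\sigma+\epsilon\sqrt\rho)-\epsilon L.$$

We perturb the law of each coordinate by a small unknown amount. The posterior of that coordinate's sum is then nearly Gaussian. From the clients' individual posteriors we build an unbiased channel with no greater variance, and these channels have average rate essentially at most $R$.

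### A. The Hard Input

We may assume $b_i\le\lceil\log|\mathcal X_{d,k,q}|\rceil=O(dL)$, since a client with a larger budget can write its input instead. Assign the clients independently to classes with probabilities $\lambda_c$. By Chebyshev's inequality, with probability $1-o(1)$ each class has size $n_c$ and total budget $b^{(c)}$ satisfying
$$n_c=(\lambda_c+o(1))n,\qquad b^{(c)}\le n_cd\,(R+o(L)).\tag{6}$$

Let $\phi_c$ be a vector of functions forming an orthonormal basis of the mean-zero functions in $L^2(P_c)$. On the support of $P_c$,
$$|\phi_c(x)|^2=\frac1{P_c(x)}-1=O(1/\rho),\qquad x=\bar x_c+w_c^\top\phi_c(x),$$
where $\bar x_c$ is the mean of $P_c$ and $|w_c|^2=O(\rho)$.

Fix $\alpha\in(0,1)$ and put $\tau^2=\alpha/(1-\alpha)$. For each class $c$ and coordinate $j$, independently draw $g_{cj}\sim N(0,\tau^2\mathrm{Id})$ conditioned on $|g_{cj}|\le(n\rho)^{1/4}$. Set
$$\theta_{cj}(x)=P_c(x)\Big(1+\frac{g_{cj}^\top\phi_c(x)}{\sqrt{n_c}}\Big)=(1+o(1))P_c(x).\tag{7}$$
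Given $\theta$, draw all entries independently, with $X_i(j)\sim\theta_{cj}$ for $i$ in class $c$. Each $X_i$ then has marginal law $P_c^{\otimes d}$. Let $T=\sum_iX_i$.

A client whose vector is not $k$-sparse runs the scheme on the zero vector. Let $E$ be the sum of the discarded vectors. For distinct clients $i,i'$ of one class,
$$\mathbb E\,\phi_c(X_i(j))\phi_c(X_{i'}(j))^\top=\operatorname{Cov}(g_{cj})/n_c\preceq(\tau^2/n_c)\,\mathrm{Id}.$$
By [18], any functions of $X_i$ and $X_{i'}$ have correlation at most $\tau^2/n_c$. Different classes are independent. Hence, given the classes,
$$\mathbb E\|E-\mathbb EE\|_2^2\le(1+\tau^2)\sum_i\mathbb E\big[\|X_i\|_2^2\,\mathbf 1(\|X_i\|_0>k)\big]=o(nk).$$

Put $\hat T=n\hat U+\mathbb EE$. For a constant $K$, define
$$\ell_j=\min\Big\{\Big|\frac{T(j)-\hat T(j)}{\sqrt{n\rho}}\Big|^s,\ K\Big\}.$$
Whenever the scheme succeeds,
$$\frac1d\sum_j\ell_j\le\mu_s(\sigma/\sqrt\rho)^s+o_P(1).\tag{8}$$
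By averaging, fix the string and the classes so that (6) holds and the scheme succeeds with probability at least $(1-\delta)/2$. The scheme is now deterministic.

### B. The Clients' Posteriors

The inputs producing a transcript $\Pi$ form a product set $A_1\times\dots\times A_n$. Take a product law for client $i$'s vector. Condition it on $A_i$ and on the actual entries $X_i(1),\dots,X_i(j-1)$, and consider the resulting law of entry $j$. We denote this law by

- $a_{ij}$, if the product law is $P_c^{\otimes d}$;
- $u_{ij}$, if it is $\bigotimes_{j'}\theta_{cj'}$;
- $u^0_{ij}$, if it is the latter with $\theta_{cj}$ replaced by $P_c$.

Let $\mathcal F_j$ be generated by $\Pi$ and all clients' entries before coordinate $j$. Let $\mathcal G_j$ also contain all $\theta_{cj'}$ with $j'\ne j$. Then $a_{ij}$ is $\mathcal F_j$-measurable, and $u^0_{ij}$ is $\mathcal G_j$-measurable. The clients are independent given $\theta$, so $u_{ij}$ is the true law of $X_i(j)$ given $\mathcal F_j$ and $\theta$.

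Averaging over the clients of class $c$, define
$$\bar a_{cj}=\frac1{n_c}\sum_ia_{ij},\qquad H_{cj}=\frac1{n_c}\sum_iH(a_{ij}),\qquad\Sigma_{cj}=\frac1{n_c}\sum_i\operatorname{Cov}_{a_{ij}}(\phi_c).$$
Call $j$ *good* if $\bar a_{cj}\le\alpha^{-1/2}P_c$ pointwise for every $c$. In that case $\Sigma_{cj}\preceq\alpha^{-1/2}\mathrm{Id}$. Let $J$ be an independent uniform coordinate.

**Lemma 3.**

1. *Uniformly in $i$, both $\mathbb E\|a_{iJ}-u_{iJ}\|_1$ and $\mathbb E\|a_{iJ}-u^0_{iJ}\|_1$ are $o(\rho)$.*
2. *$\mathbb E\|\bar a_{cJ}-P_c\|_1=o(\rho)$, and $J$ is good with probability $1-o(1)$.*
3. *$\frac1d\sum_{j\text{ good}}H_{cj}\ge H(P_c)-R-o_P(L)$.*

*Proof.* For part 1, fix $\theta$ and the other clients' vectors. The possible sets $A_i$ then partition the inputs of client $i$. The chain rule for relative entropy gives
$$\sum_j\mathbb E\,\mathrm{KL}(u_{ij}\|a_{ij})\le\sum_j\mathbb E\,\mathrm{KL}(\theta_{cj}\|P_c)=O(d/n).$$
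Relative entropy dominates $\sum_x(\sqrt{u(x)}-\sqrt{a(x)})^2$, and
$$|u-a|\le2\sqrt u\,|\sqrt u-\sqrt a|+(\sqrt u-\sqrt a)^2.$$
For $x\ne0$ we have $\mathbb Eu_{ij}(x)\le\rho$. Cauchy–Schwarz therefore gives
$$\mathbb E|u_{iJ}(x)-a_{iJ}(x)|=O(\sqrt{\rho/n}+1/n)=o(\rho).$$
The difference at $x=0$ is at most the sum of the others. By (7), $u^0_{ij}=(1+o(1))u_{ij}$ pointwise, which gives the second estimate.

For part 2, the class average of the $u_{ij}$ is a conditional expectation of the class's empirical distribution in coordinate $j$. By (7) and a binomial variance bound, that distribution has expected $\ell_1$ distance $o(\rho)$ from $P_c$. Now use part 1 and $P_c(x)\ge\gamma\rho$.

For part 3, telescoping over $j$ gives
$$\sum_{i\text{ in class }c}\ \sum_j\log\frac{u_{ij}(X_i(j))}{\theta_{cj}(X_i(j))}
=\log\frac1{\Pr(\Pi\mid\theta,\ \text{vectors of the other classes})}.\tag{9}$$
Under this conditioning, $\Pi$ has at most $2^{b^{(c)}}$ values. So (9) exceeds $b^{(c)}+t$ with probability at most $2^{-t}$.

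For fixed $i$, the terms $-\log u_{ij}(X_i(j))-H(u_{ij})$ are martingale differences with second moments $O(\rho\log^2(2/\rho))$. For nonzero symbols, this follows from Jensen's inequality for $t\log^2(8/t)$. For the zero symbol, it follows from $t\log^2t=O(1-t)$. Their sum over $j$ thus has expected absolute value $O(dL/\sqrt k)=o(dL)$. The same holds with $\theta_{cj}$ in place of $u_{ij}$.

Laws at $\ell_1$ distance $t$ have entropies differing by $O(t\log(8/t))$. By concavity, an expected distance $o(\rho)$ gives an expected entropy difference $o(L)$. We may therefore replace $H(u_{ij})$ by $H(a_{ij})$, and $H(\theta_{cj})$ by $H(P_c)$. With (6) and (9), this yields
$$\frac1d\sum_jH_{cj}\ge H(P_c)-R-o_P(L).$$
Finally, $H_{cj}\le H(\bar a_{cj})$. By part 2, coordinates that are not good contribute $o(L)$ in expectation. ∎

### C. The Posterior of the Sum

For good $j$, define
$$v_{cj}=w_c^\top\Sigma_{cj}(\mathrm{Id}-\alpha\Sigma_{cj})^{-1}w_c,\qquad v_j=\sum_c\lambda_cv_{cj}.$$
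Set both to zero for other $j$. For fixed $\alpha$, we have $v_j=O(\rho)$.

**Lemma 4.** *Given $\mathcal G_J$ and $J$, the law of $T(J)/\sqrt{n\rho}$ is within $o_P(1)$, in bounded-Lipschitz distance, of a normal law with variance $v_J/\rho$.*

*Proof.* Fix $c$ and $j$. All estimates below are uniform in $j$. Let
$$\zeta=n_c^{-1/2}\sum_{i\text{ in class }c}\phi_c(X_i(j)).$$
The empirical distribution of these entries is $P_c(1+\zeta^\top\phi_c/\sqrt{n_c})$.

Let $\Pr_0$ be the law obtained by replacing $\theta_{cj}$ with $P_c$. Under $\Pr_0$ and given $\mathcal G_j$, these entries are independent with laws $u^0_{ij}$. The true joint law of the vectors and the remaining parameters has density
$$\omega(\zeta)=\mathbb E_g\prod_i\Big(1+\frac{g^\top\phi_c(X_i(j))}{\sqrt{n_c}}\Big)$$
relative to $\Pr_0$. For bounded $g$ and $\zeta$, the product is $\exp(g^\top\zeta-|g|^2/2+o(1))$. It is always at most $e^{g^\top\zeta}$. Dominated convergence gives, uniformly on bounded sets,
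$$\omega(\zeta)=\text{const}\cdot e^{\alpha|\zeta|^2/2}+o(1).\tag{10}$$

Let $\bar\zeta$ and $\Sigma^0$ be the mean and covariance of $\zeta$ given $\mathcal G_j$ under $\Pr_0$. We have $\mathbb E|\zeta|^2=O(1)$ and $\mathbb E_0|\bar\zeta|^2\le q$. Thus, for any $M$ and $M'$,
$$\Pr(|\bar\zeta|>M')\le\Pr(|\zeta|>M)+\frac q{M'^2}\sup_{|\zeta|\le M}\omega(\zeta).$$
So both $\bar\zeta$ and $\mathbb E[|\zeta|^2\mid\mathcal G_j]$ are bounded in probability under the true law.

Take any sequence of values of $\mathcal G_j$ along which these two quantities are bounded. The class average of the $u^0_{ij}$ is
$$P_c(1+\bar\zeta^\top\phi_c/\sqrt{n_c})=(1+o(1))P_c,$$
so $\Sigma^0\preceq(1+o(1))\mathrm{Id}$. Pass to a subsequence on which $(\bar\zeta,\Sigma^0)\to(z,\Sigma)$. The summands of $\zeta$ are uniformly $o(1)$, so its conditional law under $\Pr_0$ tends to $N(z,\Sigma)$.

The true conditional laws are tight, and are obtained by reweighting these laws by $\omega$. Testing against compactly supported continuous functions and using (10), every weak limit is proportional to $e^{\alpha|\zeta|^2/2}N(z,\Sigma)$. This is a normal law with covariance $\Sigma(\mathrm{Id}-\alpha\Sigma)^{-1}$, also when $\Sigma$ is singular.

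Since $|\phi_c|^2=O(1/\rho)$, Lemma 3 allows us to replace $\Sigma^0$ by $\Sigma_{cJ}$ with error $o_P(1)$. The classes are independent given $\mathcal G_j$, because both the prior and the conditioning event are products over classes. Up to a constant, $T(j)$ is the sum of the class terms $\sqrt{n_c}\,w_c^\top\zeta$. The lemma follows. ∎

### D. Constructing an Unbiased Channel

Let $r_{cj}=H(P_c)-\alpha H_{cj}$ for good $j$, and $r_{cj}=H(P_c)$ otherwise.

**Lemma 5.** *For all $c$ and $j$, we have $r_{cj}\ge0$ and $V(P_c,r_{cj})\le v_{cj}$.*

*Proof.* If $j$ is not good, use the identity channel. Otherwise, define a pair $(X,Z)$, where $Z$ is either a client $i$ of class $c$ or a new symbol $*_x$:
$$\Pr(Z=i,X=x)=\frac{\alpha\,a_{ij}(x)}{n_c},\qquad\Pr(Z=*_x,X=x)=P_c(x)-\alpha\bar a_{cj}(x).$$
These numbers are nonnegative because $j$ is good. The symbol $*_x$ determines $X$, so
$$X\sim P_c,\qquad I(X;Z)=r_{cj},\qquad\mathbb E\operatorname{Cov}(\phi_c(X)\mid Z)=\alpha\Sigma_{cj}.$$
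Hence $\mathbb E[\phi_c(X)\mid Z]$ has the positive definite covariance $M=\mathrm{Id}-\alpha\Sigma_{cj}$. Put
$$Y=\bar x_c+w_c^\top M^{-1}\,\mathbb E[\phi_c(X)\mid Z].$$
Then $\mathbb EY=\mathbb EX$ and $\mathbb E[Y\phi_c(X)]=w_c=\mathbb E[X\phi_c(X)]$. The constants and the coordinates of $\phi_c$ span $L^2(P_c)$, so $\mathbb E[Y\mid X]=X$. Extend this channel by the identity outside the support of $P_c$. Its information is at most $r_{cj}$, and
$$\mathbb E(Y-X)^2=w_c^\top(M^{-1}-\mathrm{Id})w_c=\alpha v_{cj}\le v_{cj}.\qquad∎$$

### E. Completing the Proofs

*Proof of Theorem 4.* Define the $\mathcal F_j$-measurable variable
$$f_j=\mathbb E_G\min\{|G|^s(v_j/\rho)^{s/2},K\}.$$
The functions $y\mapsto\min\{|y-t|^s,K\}$ are bounded and Lipschitz uniformly in $t$. Under a normal law, their expectation is least when $t$ is the mean. Since $\hat T$ is determined by $\Pi$, Lemma 4 gives
$$\frac1d\sum_j\mathbb E\big(f_j-\mathbb E[\ell_j\mid\mathcal G_j]\big)^+\to0.$$
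By conditional Jensen's inequality, the same holds with $\mathcal F_j$ in place of $\mathcal G_j$.

The terms $\ell_j-\mathbb E[\ell_j\mid\mathcal F_j]$ are bounded martingale differences. Therefore
$$\frac1d\sum_j\ell_j\ge\frac1d\sum_jf_j-o_P(1).\tag{11}$$
Lemma 3 also gives, for each class,
$$\frac1d\sum_jr_{cj}\le R+(1-\alpha)H(P_c)+o_P(L).\tag{12}$$

Choose $\alpha$ so that $(1-\alpha)H(P_c)\le\epsilon L/2$. Since $v_j/\rho$ is bounded, we can then choose $K$ to make $f_j$ uniformly as close as desired to $\mu_s(v_j/\rho)^{s/2}$.

The success probability is bounded away from zero. Hence eventually some outcome satisfies (8), (11) and (12) with negligible error terms. For this outcome, Lemma 5 gives
$$\frac1d\sum_j\Big(\sum_c\lambda_cV(P_c,r_{cj})\Big)^{s/2}\le(\sigma+\epsilon\sqrt\rho)^s,\qquad\frac1d\sum_jr_{cj}\le R+\epsilon L.$$
Thus the random vector $(r_{cJ})_c$ is feasible in (2), which proves the theorem. ∎

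*Proof of the converse in Theorem 1.* Fix an admissible population $\Lambda$, and let $\Lambda'$ have laws $P_c'=(1-\epsilon)P_c+\epsilon\delta_0$, where $\delta_0$ is the point mass at zero. Information is concave in the input law and $v$ is linear. So, for every $W$,
$$I(P_c',W)\ge(1-\epsilon)I(P_c,W),\qquad v(P_c',W)\ge(1-\epsilon)v(P_c,W).$$
Hence $\mathcal R(\Lambda',\sigma)\ge(1-\epsilon)\mathcal R(\Lambda,\sigma/\sqrt{1-\epsilon})$. Apply Theorem 4 to $\Lambda'$, let $\epsilon\to0$, and take the supremum over $\Lambda$. ∎

*Proof of the converse in Theorem 2.* Use one class, with mass $\theta=(1-\epsilon)\rho$ at $q$ and the rest at zero. Theorem 4 and Lemma 1 give
$$R\ge\breve B_\theta\big((\sigma+\epsilon\sqrt\rho)/q\big)-\epsilon L.$$
In $B_\theta(y\sqrt\theta)$, we have $a\sim\theta y^2/(1+y^2)$ as $\theta\to0$. Therefore
$$\frac{B_\theta(y\sqrt\theta)}{h(\theta)}\to\frac1{1+y^2}.$$
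These functions are monotone and their limit is continuous on $[0,\infty]$. The convergence is thus uniform, and the envelopes converge to $\Psi$. Let $\epsilon\to0$. ∎

*Proof of Theorem 3.* Pass to a subsequence on which $\rho$ converges. Write $C_n$ for the cost with $n$ clients, and put $C^*=ndq^2\kappa(\rho)/\sigma^2$. For fixed $z$, let
$$n_z=\lceil z^2q^2\rho n/\sigma^2\rceil.$$
Then $n_z\rho\to\infty$ and $n_z/n\to0$. With $n_z$ clients, the distortion $\beta D$ has normalized value $(1+o(1))\beta zq\sqrt\rho$. Theorems 1 and 2, Proposition 1 and $z^2\Psi(z)\to1$ give
$$\lim_{z\to\infty}\ \lim\frac{C_{n_z}(\beta D,\delta')}{C^*}=\beta^{-2}\tag{13}$$
for every fixed $\beta>0$ and $\delta'\in(0,1)$.

For the lower bound, let each of $n_z$ clients play $\lfloor n/n_z\rfloor$ clients of an $n$-client scheme, and set the remaining inputs to zero. The average changes by a known factor $1-o(1)$. So, for $\beta>1$, eventually $C_n(D,\delta)\ge C_{n_z}(\beta D,\delta)$.

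For the upper bound, use the string to select $n_z$ clients uniformly. Their average $U'$ satisfies
$$\mathbb E\|U'-U\|_2^2\le\frac{kq^2}{n_z}\le\frac{d\sigma^2}{z^2n}.$$
For $\beta<1$ and large $z$, it follows that $\|U'-U\|_s\le(1-\beta)D$ with probability at least $1-\delta/2$. Thus $C_n(D,\delta)\le C_{n_z}(\beta D,\delta/2)$. Apply (13) and let $\beta\to1$. ∎

## VII. Conclusion and Discussion

We determined the first-order cost of sparse aggregation at large load and vanishing relative distortion, for every fixed alphabet. It is optimal for each client to simulate an unbiased test channel and for the server to average the outputs. The limit does not depend on $\delta$, and interaction does not lower it.

A converse that counts possible aggregates, such as that of [1], yields at most $d\log(nq+1)$ bits. The cost in Theorem 1 is of order $nd$, which is why our argument tracks the residual entropy of every client.

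The theorems do not treat bounded load or constant relative distortion. For $s<2$ and $q\ge2$, we do not know whether one class always attains the supremum defining $\mathcal R_p$. Finally, the encoder for Theorem 1 searches an exponentially long list, and an efficient encoder with the same rate would be of practical interest.
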